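# THE PRICE OF DISAGGREGATION IN LEVEL BUNDLE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** To minimize a sum of convex functions, a level bundle method can keep one cutting-plane model for the sum or one for each term. The second, disaggregated, model is the more accurate, and asynchronous level methods are built on it. We ask how much it can slow the method down. We consider the Euclidean level method with a stability center and exact oracles, in a fixed even dimension $n$. We show that its disaggregated version needs, in the worst case and up to one logarithmic factor, of the order of $\varepsilon^{-\beta_n}$ iterations, where $\beta_n=2-3\cdot2^{-n/2}$. This order is attained with two terms, on instances that the aggregated version solves in three iterations. The same exponent governs the number of coordination steps of the asynchronous method by coordination, whereas the method by upper-bound estimation can need of the order of $\varepsilon^{-2}$ rounds in the plane. In large fixed dimensions, exponents arbitrarily close to 2 persist when the optimal value is known.

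*Keywords:* nonsmooth optimization, level bundle methods, disaggregated models, asynchronous algorithms, complexity.

## 1. Introduction: context, related work and contributions

**1.1. Level methods for sums.** We consider the problem

$$f_\star:=\min_{x\in X}f(x),\qquad f:=f^1+\dots+f^m,\tag{1}$$

where $X\subset\mathbb R^n$ is compact and convex, with diameter at most $D$, and each $f^i:\mathbb R^n\to\mathbb R$ is convex. At a point of $X$, oracle $i$ returns the value of $f^i$ and a subgradient of norm at most $L^i$. For a tolerance $\varepsilon>0$, we measure the size of the problem by

$$R:=LD/\varepsilon,\qquad L:=L^1+\dots+L^m.$$

Level methods [9, 10] generate trial points by projecting onto a sublevel set of a cutting-plane model. The *aggregated* model stores the sum of the $m$ linearizations obtained at a point, and the *disaggregated* model stores them separately. Iutzeler, Malick and de Oliveira [8] used the latter to design two asynchronous level methods. They proved convergence from a qualitative property of projections onto nested convex sets, without a rate.

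**1.2. Does a better model give a faster method?** Given the same oracle answers, the disaggregated model lies between the aggregated one and $f$. This is a standard reason for preferring it, when the larger subproblems are affordable. The two methods, however, soon query different points, and the comparison of models then says nothing. *How much slower can the disaggregated method be?*

The question is most interesting in fixed dimension, where level methods are observed to be much faster than their guarantees [3, 10]. It amounts to asking how long the nested projections of [8] can go on.

**1.3. Related work.** The classical bound for level methods is $O(R^2)$ iterations, in every dimension [9, 10]. In fixed dimension, a count of caps in the style of Dudley [6] suggests the exponent $(n-1)/2$, which is no improvement for $n\ge5$. We know of no published bound that improves the exponent 2 in every fixed dimension.

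For the unstabilized L-shaped method, Birge and Louveaux [5] already noted that multiple cuts do not always save iterations. Worst-case bounds for various aggregation schemes, based on counting facets, are given in [4]. Slow examples for Kelley's method are classical [12, Sec. 3.3]. All such statements, like ours, concern particular algorithms, since the center-of-gravity method needs only $O(n\log R)$ calls [12, Sec. 3.2].

Our upper bound borrows three ideas from convex geometry and analysis: packing by Macbeath regions [7], the pairing of a region with its polar [1], and Minty's parametrization of monotone graphs [11].

**1.4. Contributions, organization.** We study the methods of [8], in which a stability center is projected in the Euclidean norm. The oracles are exact and the initial gap is at most $LD$. For even $n$, set

$$\beta_n:=2-3\cdot2^{-n/2},\qquad\text{so that}\quad \beta_2=\tfrac12,\quad\beta_4=\tfrac54,\quad\beta_6=\tfrac{13}8,\quad\beta_8=\tfrac{29}{16}.$$

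With constants depending on $n$ and on the level parameter, we prove the following.

- Both synchronous methods stop after $O(R^{\beta_n}\log R)$ iterations, for every $m$ (Theorem 1).
- With two oracles, the disaggregated method can need $\Omega(R^{\beta_n})$ iterations on instances where the aggregated one needs three (Theorem 2). This determines the worst slowdown up to a logarithm.
- The worst-case number of coordination steps of the asynchronous method by coordination has the same exponent (Theorems 1 and 3). The method by upper-bound estimation takes $\Theta(R^2)$ rounds in the worst case, for every $n\ge2$ (Theorem 4).
- The instances of Theorem 2 use a finely tuned level and extremely small coefficients. Neither is needed for slow convergence in large fixed dimension. There, exponents arbitrarily close to 2 occur with integer coefficients of polynomial size and a known optimal value (Theorem 5).

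For odd $n\ge3$, embedding one space in the next places the exponent between $\beta_{n-1}$ and $\beta_{n+1}$. We do not determine it, nor do we determine the worst case of the aggregated method.

Section 2 recalls the algorithms. Sections 3 and 4 prove the upper and lower bounds. Section 5 treats the asynchronous methods, and Section 6 the case of a known optimal value.

## 2. Level bundle methods: recalls and structure of a phase

This section states the four methods of [8] and the two properties on which our upper bound rests. We write $\mathbb B$ for the unit Euclidean ball. We assume $R\ge2$ and an initial gap of at most $LD$. The letters $c$ and $C$ denote positive constants depending only on $n$ and on the level parameter $\alpha\in(0,1)$.

**2.1. Synchronous methods.** Let $\ell^i_j$ be the linearization, or cut, of $f^i$ at $x_j$. Method **S** is Algorithm 1 with the model $\check f=\max_j\sum_i\ell^i_j$. Method **SD** is Algorithm 1 with $\check f=\sum_i\max_j\ell^i_j$.

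> **Algorithm 1** (Level bundle method).
> Choose $x_1\in X$ and $f^{\rm low}\le f_\star$. Set $f^{\rm up}=\hat\Delta=+\infty$. For $k=1,2,\dots$:
>
> 1. Call the oracles at $x_k$ and store the cuts. If $f(x_k)<f^{\rm up}$, set $f^{\rm up}=f(x_k)$ and $x_{\rm best}=x_k$.
> 2. Set $\Delta=f^{\rm up}-f^{\rm low}$, and stop if $\Delta\le\varepsilon$. If $\Delta\le\alpha\hat\Delta$ (*critical step*), set $\hat x=x_{\rm best}$ and $\hat\Delta=\Delta$. Cuts may be discarded only at critical steps.
> 3. Set $f^{\rm lev}=f^{\rm up}-\alpha\Delta$. If $\{x\in X:\check f(x)\le f^{\rm lev}\}$ is empty, set $f^{\rm low}=f^{\rm lev}$ and return to Step 2. Otherwise, let $x_{k+1}$ be the projection of $\hat x$ onto this set.

In all our lower bounds, no cut is discarded.

**2.2. Asynchronous methods.** These start from given bounds $f^{\rm up}$ and $f^{\rm low}$, with $x_{\rm best}=x_1$, and send $x_1$ to all the oracles. An iteration receives one answer, adds it to the disaggregated model, performs Steps 2 and 3, and sends a point to the oracle that answered. The model of a term without cuts is $-\infty$. The two methods differ in their upper bounds.

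- **AU** (upper-bound estimation, [8, Alg. 2]) knows Lipschitz constants $L^i$ and always sends the new iterate $x^+$. Let $z^i$ be the last point at which oracle $i$ answered, and $g^i$ its subgradient. Once every oracle has answered, each projection is followed by the update
$$f^{\rm up}\leftarrow\min\Big\{f^{\rm up},\ f^{\rm lev}+\sum_i\big(L^i\|x^+-z^i\|-\langle g^i,x^+-z^i\rangle\big)\Big\},\tag{2}$$
and $x_{\rm best}$ becomes $x^+$ if the bound improves.
- **AC** (coordination, [8, Alg. 3]) updates $f^{\rm up}$ and $x_{\rm best}$ only from the values of $f$ at *coordination points*, the first of which is $x_1$. A *coordination step* occurs when all the oracles have answered at the current coordination point and the distance from the new iterate to the previous one is below a positive threshold. The new iterate then becomes the coordination point, and each oracle receives it at its next exchange, starting with the present one. In all other exchanges the new iterate is sent. The value of the threshold will play no role.

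**2.3. Between two critical steps.** A *phase* is the part of a run between two consecutive critical steps. An empty level set reduces the gap to $\alpha\Delta$ and ends the phase. Within a phase, therefore, $\hat x$ and $f^{\rm low}$ are fixed, $\alpha\hat\Delta<\Delta\le\hat\Delta$, and the level sets are nested [8, Lemma 3].

**Lemma 1** (Points of a phase). *Let $x_1,\dots,x_N$ be, in order, the iterates generated in one phase of **S** or **SD**, or the coordination points generated in one phase of **AC**. Let $g_k$ be the sum of the subgradients returned at $x_k$. Then, for $k<j$,*

$$\langle x_k-\hat x,x_j-x_k\rangle\ge0,\tag{3}$$
$$f(x_k)+\langle g_k,x_j-x_k\rangle\le\min\{f(x_k)-\alpha^2\hat\Delta,\ f^{\rm low}+\hat\Delta\}.\tag{4}$$

*Proof.* The point $x_k$ is the projection of $\hat x$ onto a convex set containing $x_j$, which gives (3). When $x_j$ is generated, the cuts at $x_k$ are in the model and $f^{\rm up}\le f(x_k)$. The left side of (4) is thus at most $f^{\rm lev}=f^{\rm up}-\alpha\Delta$. We conclude with $\Delta>\alpha\hat\Delta$ and $f^{\rm up}\le f^{\rm low}+\hat\Delta$. ∎

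For $\hat x=0$, inequality (3) is equivalent to

$$\|x_j-x_k\|^2\le\|x_j\|^2-\|x_k\|^2.\tag{5}$$

The points therefore follow a $\frac12$-Hölder curve, parametrized by the squared distance to the center.

## 3. Upper bound by packing

Inequality (4) forces points with similar values to be almost in convex position, while (5) prevents them from spreading quickly. We exploit this conflict at all scales in Section 3.1, and deduce the complexity bound in Section 3.2.

**3.1. A packing estimate.** The exponent $\beta_n$ comes from the following elementary fact.

**Lemma 2** (Choice of a scale). *Let $T\ge0$ and $b_1,\dots,b_{2p+1}\ge0$, and set*

$$G(t):=2t-\sum_{i=1}^{2p+1}\min\{(t-b_i)_+,\,b_i\}.$$

*Then $\Gamma:=\max_{[0,T]}G\ge\frac32\,2^{-p}\,T$.*

*Proof.* Replacing $b_i$ by $\min\{b_i,T\}$ does not change $G$ on $[0,T]$, so we may assume $b_1\le\dots\le b_{2p+1}\le T$. Set $S_j=b_1+\dots+b_j$ and $S_0=0$. For $j\ge2$,

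$$\Gamma\ge G(b_j)\ge2b_j-(b_j-b_{j-1})-S_{j-2}.$$

This reads $\Gamma+S_j\le2(\Gamma+S_{j-2})$, whence $\Gamma+S_{2p}\le2^p\Gamma$. At $t=T$ the last term of the sum is at most $T/2$, so $\Gamma\ge\frac32T-S_{2p}$. The claim follows. ∎

**Proposition 1** (Packing). *Let $n$ be even and $r\ge1$. Let $x_1,\dots,x_N\in r\mathbb B$ satisfy (5) for $k<j$. Suppose that there are vectors $g_k$ with $\frac12\le\|g_k\|\le1$ and*

$$\langle g_k,x_j-x_k\rangle\le-1\quad(j>k),\qquad\langle g_k,x_j-x_k\rangle\le\tfrac12\quad(j<k).$$

*Then $N\le Cr^{\beta_n}\log(2r)$.*

*Proof.* The convex body

$$K:=\{x\in2r\mathbb B:\ \langle g_j,x-x_j\rangle\le2\ \text{ for all }j\}$$

contains each ball $x_k+\mathbb B$. We attach to $x_k$ its Macbeath region and a polar body:

$$M_k:=(K-x_k)\cap(x_k-K),\qquad P_k:=(K-x_k)^\circ\subset\mathbb B.$$

For $\theta=1/30$ and $1\le\rho\le r$, define

$$W_k:=x_k+\theta(M_k\cap\rho\mathbb B)+\rho(g_k+\theta P_k)\ \subset\ x_k+2\rho\mathbb B.$$

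*Part (i): the sets $W_k$ are disjoint.* For $j\ne k$, take

$$x=x_j+\theta h,\quad y=g_j+\theta\pi,\qquad x'=x_k+\theta h',\quad y'=g_k+\theta\pi',$$

with $h\in M_j$, $\pi\in P_j$, $h'\in M_k$ and $\pi'\in P_k$. Put $d_{jk}=\langle g_j,x_j-x_k\rangle$, so that $d_{jk}+d_{kj}\ge\frac12$.

Since $x_j-h$ and $x_k+h'$ belong to $K$, we have $\langle g_j,h\rangle\ge-2$ and $\langle g_j,h'\rangle\le2+d_{jk}$. Hence $\langle g_j,x-x'\rangle\ge(1-\theta)d_{jk}-4\theta$. Since $x_j-h$ and $x'$ belong to $K$, we also have

$$\langle\pi,x-x'\rangle=\theta\langle\pi,h\rangle-\langle\pi,x'-x_j\rangle\ge-2.$$

Thus $\langle y,x-x'\rangle\ge(1-\theta)d_{jk}-6\theta$. Adding the symmetric inequality gives

$$\langle y-y',x-x'\rangle\ge\tfrac12(1-\theta)-12\theta>0.$$

This excludes $x+\rho y=x'+\rho y'$.

*Part (ii): their volume.* The symmetric body $M_k$ contains $\mathbb B$ and lies in the slab $|\langle g_k,\cdot\rangle|\le2$, whose half-width is at most 4. By John's theorem [2], there are an orthonormal basis and numbers $\sigma_0=1$ and $\sigma_1,\dots,\sigma_{n-1}\ge1$ such that

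$$c\prod_i[-\sigma_i,\sigma_i]\ \subset\ M_k\ \subset\ C\prod_i[-\sigma_i,\sigma_i].$$

They depend on $k$ but not on $\rho$. We have $M_k^\circ=\operatorname{conv}(P_k\cup-P_k)\subset P_k-P_k$. By John's theorem again, $P_k$ contains a translate of $(P_k-P_k)/(2n)$, hence of a box with half-sides $c/\sigma_i$. So $W_k$ contains a box with half-sides $c(\min\{\sigma_i,\rho\}+\rho/\sigma_i)$. With $t=\log\rho$ and $b_i=\log\sigma_i$, we obtain

$$\operatorname{vol}W_k\ge c\rho^n\exp\Big(-\sum_{i=1}^{n-1}\min\{(t-b_i)_+,b_i\}\Big)=c\rho^{n-2}e^{G_k(t)},$$

where $G_k$ is the function of Lemma 2 for these $b_i$, with $n=2p+2$.

*Part (iii): counting.* Group the indices according to $\lfloor\|x_k\|^2/\rho^2\rfloor$. There are at most $2r^2/\rho^2$ groups. By (5), the sets $W_k$ of one group lie in a ball of radius $3\rho$. Comparing volumes yields

$$\sum_ke^{G_k(t)}\le Cr^2\qquad\text{for all }t\in[0,\log r].$$

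Each $G_k$ is $(n+1)$-Lipschitz, and $\frac32 2^{-p}=2-\beta_n$. By Lemma 2, each $k$ therefore has an integer $t\in[0,\log r]$ with $e^{G_k(t)}\ge cr^{2-\beta_n}$. Summing over these integers gives $Nr^{2-\beta_n}\le Cr^2(1+\log r)$. ∎

**3.2. Complexity analysis.** It remains to normalize the points of a phase.

**Theorem 1** (Upper bound). *Let $n$ be even. For every $m$, the methods **S** and **SD** stop after at most $CR^{\beta_n}\log R$ iterations. For every order of the answers, **AC** performs at most this many coordination steps.*

*Proof.* Consider the points of Lemma 1 and discard the last one. Set $\nu=\alpha^2/3$ and $v_k=f(x_k)-f^{\rm low}+\hat\Delta\ge\hat\Delta$. By (4), for $j>k$,

$$\langle g_k,x_j-x_k\rangle\le-\max\{\alpha^2\hat\Delta,\ v_k-2\hat\Delta\}\le-\nu v_k.$$

In particular, $\nu v_k\le\|g_k\|D$. By convexity, $\langle g_k,x_j-x_k\rangle\le v_j-v_k$ for every $j$.

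For integers $a,b\ge0$, let $v=(1+\nu/2)^a\hat\Delta$ and $\gamma=2^{-b}L$. Consider the class of indices with

$$v\le v_k<(1+\nu/2)v,\qquad\gamma/2<\|g_k\|\le\gamma.$$

If this class is nonempty, the points $\gamma(x_k-\hat x)/(\nu v)$ and the vectors $g_k/\gamma$ satisfy the assumptions of Proposition 1, with

$$r=\frac{\gamma D}{\nu v}=2^{-b}(1+\nu/2)^{-a}\,\frac{LD}{\nu\hat\Delta}\ge1.$$

Summing two geometric series, the phase has at most $C(LD/\hat\Delta)^{\beta_n}\log R$ points. From one phase to the next, $\hat\Delta$ is multiplied by at most $\alpha$, and it stays in $(\varepsilon,LD]$. A third geometric series ends the proof. ∎

## 4. Lower bound with two oracles

We now show that **SD** attains this bound. One oracle steers the projections along a prescribed sequence by very small cuts. The other keeps $f$ large at each point of the sequence. In the aggregated model the steering cuts are added to large ones and have almost no effect.

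**4.1. A long sequence.** For $q$ a power of 2, the discrete Hilbert curve [13] is an enumeration $H(0),\dots,H(q^2-1)$ of $\{0,\dots,q-1\}^2$, with $H(0)=0$. Consecutive points are neighbors, and each aligned block of $4^l$ indices fills a dyadic square of side $2^l$. Two indices with $4^{l-1}<|j-j'|\le4^l$ lie in the same block or in consecutive blocks, so

$$\|H(j)-H(j')\|^2\le5\cdot4^l\le20|j-j'|.\tag{6}$$

We nest such curves and lift them to a paraboloid.

**Lemma 3** (Hölder sequence on a paraboloid). *Let $n=2p+2$. For all large $Q$ in a geometric progression, there are $N\ge cQ^{2\beta_n}$ points*

$$y_k=(Av_k,\ Q\tau_k,\ \|u_k\|^2)\in2Q^2\mathbb B,\qquad u_k=(v_k,\tau_k)\in\mathbb R^{2p}\times[Q,2Q],$$

*such that $\langle y_k,y_j-y_k\rangle\ge0$ and $\|u_j-u_k\|\ge1$ for $k<j$. Here $A$ is diagonal with entries at least 2, $\|A^{-1}v_k\|^2\le2p$, and $v_1=0$.*

*Proof.* Let $q_1$ be a large power of 2, let $q_{i+1}=q_i^2$, and define $Q$ by $Q^3=q_{p+1}^2$. Set $\kappa=(360(p+1))^2$ and $J=\lfloor Q/(2^{p+3}\kappa)\rfloor$. Consider the words $(j_1,\dots,j_{p+1})$ with $0\le j_i<q_i^2$ for $i\le p$ and $0\le j_{p+1}<J$. We order them lexicographically, the last digit being the most significant. Their number is

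$$N=JQ^3/q_1^2\ge cQ^{4-3\cdot2^{-p}}=cQ^{2\beta_n}.$$

Let $H^i$ be the Hilbert curve of side $q_i$, and let $A$ multiply the $i$-th pair of coordinates by $q_i$. To each word we associate

$$v=(H^1(j_1),\dots,H^p(j_p)),\qquad a=\sum_{i=1}^{p+1}2^iq_i^2j_i.$$

The digits below $i$ contribute at most $2^{i-1}\sum_{l<i}(q_{l+1}^2-q_l^2)\le2^{i-1}q_i^2$ to $a$. Hence $\kappa a\le Q^4/4$. If a later word, marked by primes, has $i$ as its highest differing digit, then

$$a'-a\ge q_i^2(j_i'-j_i).\tag{7}$$

Write $y(v,\tau)=(Av,\,Q\tau,\,\|v\|^2+\tau^2)$. For $l\le p$, the quantity $q_l\|H^l(j_l')-H^l(j_l)\|$ is at most $\sqrt{20(a'-a)}$. For $l=i$ this follows from (6) and (7). For $l<i$ it follows from (7) and $q_l^2\le q_i$, and for $l>i$ the quantity vanishes. Since $\|H^l\|\le\sqrt2\,q_l$, we get

$$\omega:=\|y(v',\tau)-y(v,\tau)\|\le4\sum_{l\le p}q_l\|H^l(j_l')-H^l(j_l)\|\le18p\sqrt{a'-a}.\tag{8}$$

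We have $\|v\|^2=O(Q^{3/2})$ and $\|Av\|^2=O(Q^3)$. For large $Q$ and $\tau\in[Q,2Q]$, it follows that

$$\|y\|\le5Q^2,\qquad\|\partial_\tau y\|\le5Q,\qquad6Q^3\le\partial_\tau\|y\|^2\le40Q^3.$$

Moreover, $\|y(v,Q)\|^2\le3Q^4$ and $\|y(v,2Q)\|^2\ge20Q^4$. Each word thus has a unique $\tau\in[Q,2Q]$ with

$$\|y(v,\tau)\|^2=3Q^4+\kappa a,$$

and this defines its point.

For two words as above, put $\delta=\kappa(a'-a)\le Q^4/4$. Then $6Q^3|\tau'-\tau|\le\delta+10Q^2\omega$. By (8) and the choice of $\kappa$,

$$\|y(v',\tau')-y(v,\tau)\|\le\omega+5Q|\tau'-\tau|\le10\omega+\delta/Q^2\le\sqrt\delta.$$

This is (5), which is equivalent to the required inequality. Finally, if $v'\ne v$, then $\|v'-v\|\ge1$. If $v'=v$, only the last digit differs, so $\delta\ge\kappa Q^3$ and $|\tau'-\tau|\ge\kappa/40\ge1$. ∎

**4.2. Steering the projections.** Any sequence satisfying (3) can be produced by the cuts of a convex function.

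**Lemma 4** (Steering). *Let $y_0=0,y_1,\dots,y_N\in X$ be distinct, with $\langle y_k,y_j-y_k\rangle\ge0$ for $k<j$. For $0\le k<N$, set*

$$h_k(x)=\langle y_{k+1},\,y_{k+1}-x\rangle.$$

*Then $y_{k+1}$ is the projection of $0$ onto $\{h_k\le0\}$, and $h_j(y_{k+1})\le0$ for $j\le k$. Given $\gamma_0,\zeta>0$, there are $\gamma_1,\dots,\gamma_{N-1}>0$ such that $|\gamma_kh_k|\le\zeta$ on $X$ for $k\ge1$, and such that, for each $k<N$, the maximum $\max_j\gamma_jh_j(y_k)$ is positive and attained only at $j=k$.*

*Proof.* The first two claims are immediate. We also have $h_k(y_k)\ge\|y_{k+1}-y_k\|^2>0$. It suffices to choose successively each $\gamma_j$ so small that $\max_X|\gamma_jh_j|$ is below $\zeta$ and below $\gamma_kh_k(y_k)$ for all $k<j$. ∎

**Theorem 2** (Lower bound and separation). *Let $n$ be even. For every sufficiently large $R$, there is an instance with $m=2$, with $X$ a ball and with $LD/\varepsilon\le R$, on which:*

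1. ***SD** performs at least $cR^{\beta_n}$ iterations without improving either bound;*
2. ***S**, with the same initialization and tolerance, stops at its third iteration.*

*Proof.* Take the points of Lemma 3, with $y_0=0$ and $X=3Q^2\mathbb B$. For $x=(w,t,z)\in\mathbb R^{2p}\times\mathbb R\times\mathbb R$, let $u(x)=(A^{-1}w,t/Q)$, and define the affine functions

$$s_k(x)=1-2\big(z-2\langle u_k,u(x)\rangle+\|u_k\|^2\big),\qquad1\le k\le N.$$

Their gradients $(4A^{-1}v_k,\,4\tau_k/Q,\,-2)$ have norm at most $C$. With $u_0=0$, we have $s_k(y_j)=1-2\|u_j-u_k\|^2$. So $s_k(y_k)=1$, and $s_k(y_j)\le-1$ for $j\ne k$.

Apply Lemma 4 with $\gamma_0=\|y_1\|^{-2}$ and $0<\zeta\le\min\{\frac14,\frac1\alpha-1\}$, and set

$$f^1=\max\{0,s_1,\dots,s_N\},\qquad f^2=\max_k\gamma_kh_k.$$

Then $L\le C$, $f(0)=1$, $f(y_k)\ge1$ for all $k$, and $f\ge-\zeta$ on $X$. We start from $x_1=0$, with the valid bound $f^{\rm low}=1-1/\alpha$ and the tolerance $\varepsilon=1/\alpha-\frac12$. The first gap is $1/\alpha$, the center is $0$ and the level is $0$. Since $LD/\varepsilon\le CQ^2$, we may choose $Q$ in its progression so that $LD/\varepsilon\le R$ and $N\ge cR^{\beta_n}$.

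*Part (i): the run of **SD**.* After the calls at $y_0,\dots,y_k$, with $k<N$, the model is

$$\max\{0,s_1,\dots,s_k\}+\max_{j\le k}\gamma_jh_j.$$

Its first term is nonnegative, so the level set lies in $\{h_k\le0\}$. Both terms vanish at $y_{k+1}$, which is therefore the next iterate. As $f(y_{k+1})\ge1$, the bounds, the center and the level do not change. By induction, **SD** visits all $N$ points.

*Part (ii): the run of **S**.* Again $x_2=y_1$. Then $x_3$ is the projection of $0$ onto

$$\{x\in X:\ h_0(x)\le0,\ \ s_1(x)+\gamma_1h_1(x)\le0\}.$$

The vector $d=(0,-\tau_1/Q,1)$ is orthogonal to $y_1=(0,Q\tau_1,\tau_1^2)$. It satisfies $\|d\|\le\sqrt5$ and $\langle\nabla s_1,d\rangle\le-6$, so $y_1+d/3$ belongs to the level set. Using $h_0(x_3)\le0$, we get

$$\|x_3-y_1\|^2\le\|x_3\|^2-\|y_1\|^2\le\|d\|^2/9<1.$$

Hence $\|u(x_3-y_1)\|\le\frac12$, and for every $k\ne1$,

$$s_k(x_3)-s_1(x_3)=-2\|u_k-u_1\|^2+4\langle u_k-u_1,u(x_3-y_1)\rangle\le0.$$

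Since $s_1(x_3)\le\zeta$, we obtain $f^1(x_3)\le\zeta$. Also $f^2(x_3)\le\zeta$, because $h_0(x_3)\le0$. The gap is now at most $2\zeta+1/\alpha-1\le\varepsilon$, and **S** stops. ∎

**Remark 1** (Quality of the points). The separation does not come from the stopping test. The third point of **S** is within $3\zeta$ of optimality, and $\zeta$ is arbitrarily small. Each of the first $N$ points of **SD** has error at least $1-2\zeta$.

## 5. Asynchronous level bundle methods

This section gives the worst case of the two asynchronous methods. The lower bounds use periodic orders of answers, so they do not rely on long delays.

**5.1. Coordination.** The bound of Theorem 1 on coordination steps is also sharp up to its logarithm.

**Theorem 3** (Number of coordinations). *Let $n$ be even. For every sufficiently large $R$, there is an instance with $m=2$ and $LD/\varepsilon\le R$ on which **AC** performs at least $cR^{\beta_n}$ coordination steps, when the oracles answer in the order $2,2,2,1,2,2,2,1,\dots$*

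*Proof.* We use the functions and initialization of Theorem 2, with $f^{\rm up}=1$ and $\varepsilon=\frac14$. During the first period, both oracles answer only at $y_0$. From then on, let $j$ be the largest index such that oracle 2 has answered at $y_j$. We claim that, while $j<N$, oracle 1 has answered only at points $y_i$ with $i\le j$, and the iterate is $y_{j+1}$.

The second assertion follows from the first as in Theorem 2. Indeed, the model contains the zero cut of $f^1$ and the cut $\gamma_jh_j$, and it vanishes at $y_{j+1}$. The bounds do not change, since $f(y_i)\ge1$ for all $i$.

For the first assertion, note that oracle 1 receives a point of index at most $j+1$. In the next period, oracle 2 may receive an old coordination point after its first answer. After its second answer it receives the current iterate, since any coordination point still due to it is declared at that very iteration. Its third answer thus increases $j$ before oracle 1 answers. This proves the claim.

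The index $j$ grows by at most 3 per period, so the claim holds for at least $N/3-1$ periods. After the first period, an answer of oracle 1 does not move the iterate. It therefore triggers a coordination step unless a coordination is in progress, and a coordination is completed within two periods. Hence there are at least $cN$ coordination steps. ∎

**5.2. Upper-bound estimation.** We split a run into successive *rounds*, each ending as soon as every oracle has answered in it. For **AU**, a small dimension does not improve the exponent.

**Theorem 4** (Number of rounds). *The method **AU** stops within $CR^2$ rounds. For every $n\ge2$ and every sufficiently large $R$, there is an instance with $LD/\varepsilon\le R$ on which it needs $cR^2$ rounds, with two alternating oracles and exact Lipschitz constants.*

*Proof.* Consider two consecutive rounds within a phase. At their last iteration, all the points $z^i$ in (2) were generated during these rounds. By (2), $f^{\rm up}$ decreases by at least $\alpha\Delta-2L\max_i\|x^+-z^i\|$. So either $f^{\rm up}$ decreases by $\alpha^2\hat\Delta/2$, or some $\|x^+-z^i\|$ exceeds $\alpha^2\hat\Delta/(4L)$.

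The first case occurs at most $2/\alpha^2$ times in the phase. In the second, by (5), the squared distance to the center grows by $(\alpha^2\hat\Delta/(4L))^2$ over the two rounds. A phase thus meets at most $C(LD/\hat\Delta)^2$ rounds, and we sum over the phases.

For the lower bound it suffices to take $n=2$. For small $\delta>0$, let $X=4\mathbb B$, $N=\lfloor\delta^{-2}\rfloor$, $y_0=0$, and

$$y_k=(1+2k\delta^2,\ (-1)^k\delta),\qquad1\le k\le N.$$

These points satisfy the assumption of Lemma 4. We apply it with $\gamma_0=\delta/\|y_1\|^2$ and $\zeta\le\delta\min\{1,1/\alpha-1\}$, and set

$$f^1=0,\qquad f^2(x)=\max\big\{\langle(0,1),x\rangle-1,\ \max_k\gamma_kh_k(x)\big\}.$$

The exact Lipschitz constants are $L^1=0$ and $L^2=1$. Start at $0$ with $f^{\rm up}=\delta$, $f^{\rm low}=\delta(1-1/\alpha)$ and $\varepsilon=\delta/2$, and let oracle 1 answer first. The level is $0$ and $LD/\varepsilon=16/\delta$.

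After oracle 2 answers at $y_j$, the iterate is $y_{j+1}$. Since $\|y_{j+1}-y_j\|\ge2\delta$ and $\langle g^2,y_{j+1}-y_j\rangle<0$, the candidate bound in (2) exceeds $2\delta$. The gap is therefore unchanged for $N$ rounds. ∎

## 6. Slow runs with a known optimal value

In Theorem 2, the level is extremely close to the minimum of the model. A method that used this minimum as its lower bound would escape at once. We now show that no improvement of the lower bound can restore fast convergence in general. In the new instance the two oracles take turns: one of them steers while the other keeps $f$ large.

**Theorem 5** (Known optimal value). *Let $r\ge3$ be an integer and $n=88r+89$. For arbitrarily large $N$, there is an instance with $m=2$ and $X$ a polytope, such that:*

1. *$f^1$ and $f^2$ are maxima of affine functions with integer coefficients of size $O(N^2)$;*
2. *$R\le CN^{1/2+2/r}$, and $\varepsilon$ is at most half of $f(x_1)-f_\star$;*
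3. ***SD**, started with $f^{\rm low}=f_\star$, performs $N$ iterations without improving on $x_1$.*

*In particular, it needs at least $cR^{2-8/(r+4)}$ iterations.*

*Proof. Part (i): the points.* Let $q$ be a large power of 2. Enumerate $\{0,\dots,q^2-1\}^r$ in back-and-forth order, so that consecutive words differ by $\pm1$ in one digit, and apply the Hilbert curve to each digit. By (6), this gives distinct points $Z_s\in\{0,\dots,q-1\}^{2r}$, for $0\le s<q^{2r}$, with $\|Z_s-Z_{s'}\|^2\le20|s-s'|$.

Let $N=44q^{2r}-4$. For $-2\le k\le N+1$, put $w_k=Z_{\lfloor(k+2)/44\rfloor}$ and $d(j,k)=\|w_j-w_k\|^2$. We write $\equiv$ for congruence modulo 44. Then

$$1\le d(j,k)\le20|j-k|/44\qquad\text{if }j\equiv k\text{ and }j\ne k.\tag{9}$$

For $1\le k\le N$, let $u_k\in(\mathbb R^{2r+2})^{44}$ have $(1,w_k,\|w_k\|^2)$ in block $k\bmod44$ and zeros elsewhere. Set $U=\operatorname{conv}\{0,u_1,\dots,u_N\}$.

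Any function of $k$ of the form $a+b\,d(j,k)$ on each residue class, with $a,b,j$ depending on the class, is a linear function of $u_k$. The first coordinates of the blocks of $u_k$ sum to one. Such a function therefore has an affine extension with any prescribed value at $0$.

*Part (ii): the cuts.* For $-1\le j\le N$, we may thus define an affine function $\ell_j$ by

$$\ell_j(u_k)=\begin{cases}2-2d(j,k)&\text{if }k\equiv j,\\0&\text{for other }k\text{ with }k-j\text{ even},\\ j+1+2d(j+1,k)&\text{if }k\equiv j+1,\\ j+3+2d(j-1,k)&\text{if }k\equiv j-1,\\ j+3&\text{for other }k\text{ with }k-j\text{ odd},\end{cases}$$

with $\ell_{-1}(0)=\ell_0(0)=N+1$ and $\ell_j(0)=N$ for $j\ge1$. By (9), all the values $\ell_j(u_k)$ are at most $3N$. Three further properties hold.

(a) *If $k-j$ is even and nonzero, then $\ell_j(u_k)\le0$, with equality for $j=k-2$. Also $\ell_k(u_k)=2$.* This follows from (9).

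(b) *If $k-j$ is odd and positive, then $\ell_j(u_k)\le k$, with equality for $j=k-1$.* If $k=j+1+44s$, the value is at most $k-44s+40s$. If $k=j-1+44s$ with $s\ge1$, it is at most $k+4-44s+40s$. In the remaining case $k\ge j+3$.

(c) *For $1\le k\le N$, the function $\Phi_k:=\ell_{k-1}+\ell_{k-2}$ equals $k$ at $u_k$, and is at least $k+1$ at $0$ and at every other $u_l$.* Indeed, $\Phi_k(u_l)$ equals $k+2d(k,l)$ if $l\equiv k$, equals $k+1$ if $l\equiv k-1$, and equals $k+4$ if $l\equiv k-2$. In the other cases, one term is zero and the other is at least $k+1$. Finally, $\Phi_k(0)\ge2N$.

Fix an integer $\Theta\ge\max\{4/\alpha,1/(1-\alpha)\}$, and let $B=(\Theta+3)N$. For $1\le k\le N$, define an affine function $s_k$ by $s_k(0)=0$ and

$$s_k(u_l)=B(1-2d(k,l))\ \text{ if }l\equiv k,\qquad s_k(u_l)=-B\ \text{ otherwise}.$$

Let $\varphi^1$ be the maximum of the $\ell_j$ with $j$ odd and the $s_k$ with $k$ even. Let $\varphi^2$ be the maximum of the remaining functions.

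At $0$, the unique active pieces of $\varphi^1$ and $\varphi^2$ are $\ell_{-1}$ and $\ell_0$. At $u_k$, by (a), the unique active pieces are $\ell_k$ and $s_k$. After calls at $0,u_1,\dots,u_{k-1}$, the disaggregated model of $\varphi^1+\varphi^2$ is thus at least $\Phi_k$. By (a) and (b), it equals $k$ at $u_k$.

*Part (iii): the run.* Let $\rho=\operatorname{diam}U\le Cq^2$ and $\lambda=\lfloor\sqrt N/\rho\rfloor$, which is positive because $r\ge3$ and $q$ is large. Set

$$X=U\times[0,\Theta N/\lambda],\qquad f^1(u,t)=\varphi^1(u)-\lambda t,\qquad f^2(u,t)=\varphi^2(u).$$

Start from the origin, where $f=2N+2$, with $f^{\rm low}=f_\star$. By (c), the minimum of $\varphi^1+\varphi^2$ on $U$ lies in $[1,2N+2]$. The initial gap is therefore at least $\Theta N$, and

$$f^{\rm lev}\in[1,2N+2]-\alpha\Theta N.$$

Define $t_k$ by $\lambda t_k=k-f^{\rm lev}$. The choice of $\Theta$ gives $N\le\lambda t_k\le\Theta N$.

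We show by induction that the successive projections are the points $p_k=(u_k,t_k)$. After the calls at $0,p_1,\dots,p_{k-1}$, the point $p_k$ belongs to the level set by Part (ii). Every $x=(u,t)$ in this set satisfies $\lambda(t-t_k)\ge\Phi_k(u)-k$, so

$$\langle p_k,x-p_k\rangle\ge\langle u_k,u-u_k\rangle+\frac{t_k}{\lambda}\big(\Phi_k(u)-k\big).$$

The right side is affine in $u$ and vanishes at $u_k$. By (c), it is at least $-\rho^2+N/\lambda^2\ge0$ at the other vertices of $U$. Hence $p_k$ is the projection of the origin. Moreover,

$$f(p_k)=2+B-\lambda t_k>2N+2,$$

so the bounds, the center and the level are unchanged.

All coefficients are integers of size at most $CNq^2$, so $L\le CNq^2$. Also $D\le Cq^2\sqrt N$. With $\varepsilon=N/2$, we obtain $R\le Cq^4\sqrt N\le CN^{1/2+2/r}$. ∎

**Remark 2** (Other rules for the bounds). In this run the lower bound is exact, and the upper bound is the best value observed. Freezing the level during a phase, or updating the lower bound by linear programming, leaves the run unchanged.

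## References

[1] S. Arya, G. D. da Fonseca and D. M. Mount, *Polytope approximation and the Mahler volume*, Proc. 23rd ACM-SIAM Symposium on Discrete Algorithms, 2012, pp. 29–42.

[2] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, MSRI Publications 31, 1997, pp. 1–58.

[3] A. Ben-Tal and A. Nemirovski, *Non-Euclidean restricted memory level method for large-scale convex optimization*, Math. Program., 102 (2005), pp. 407–456.

[4] M. Biel and M. Johansson, *Dynamic cut aggregation in L-shaped algorithms*, arXiv:1910.13752, 2019.

[5] J. R. Birge and F. V. Louveaux, *A multicut algorithm for two-stage stochastic linear programs*, European J. Oper. Res., 34 (1988), pp. 384–392.

[6] R. M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory, 10 (1974), pp. 227–236.

[7] G. Ewald, D. G. Larman and C. A. Rogers, *The directions of the line segments and of the r-dimensional balls on the boundary of a convex body in Euclidean space*, Mathematika, 17 (1970), pp. 1–20.

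[8] F. Iutzeler, J. Malick and W. de Oliveira, *Asynchronous level bundle methods*, Math. Program., 184 (2020), pp. 319–348.

[9] K. C. Kiwiel, *Proximal level bundle methods for convex nondifferentiable optimization, saddle-point problems and variational inequalities*, Math. Program., 69 (1995), pp. 89–109.

[10] C. Lemaréchal, A. Nemirovskii and Y. Nesterov, *New variants of bundle methods*, Math. Program., 69 (1995), pp. 111–147.

[11] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 29 (1962), pp. 341–346.

[12] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[13] H. Sagan, *Space-Filling Curves*, Springer, 1994.
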